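# The exact ratio between metric k-factors and their linear programming relaxation for even k, and a sharper bound for 2-matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd and Carr proved that, for metric costs, an optimal 2-matching costs at most 4/3 times an optimal fractional 2-matching. We strengthen this theorem in two ways, both for metric costs. First, for every even $k$, we show that the worst-case ratio between a minimum cost simple $k$-factor and its linear programming relaxation is exactly $k^2/(k^2-k+1)$. For odd $k\ge3$, after the odd-set constraints are added to the relaxation, the worst-case ratio is $1+1/k-O(1/k^3)$. Second, for $k=2$, we consider the relaxations that use the blossom constraints with at most $j$ teeth, for $j=0,1,2,\dots$. The Boyd–Carr theorem bounds the additive gap for $j=0$. We show that the sum of all these gaps obeys the same bound. This also sharpens the 10/9 bound of Schalekamp, Williamson and van Zuylen.

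## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes, and let $c\in\mathbb R^E$ be a *metric* cost function, meaning that $c$ is nonnegative and satisfies the triangle inequality. Let $k\ge2$ be an integer with $n>k$ and $kn$ even. A *$k$-factor* is a set of edges that meets every node exactly $k$ times. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$ for $\sum_{e\in F}x_e$. The minimum cost $M_k$ of a $k$-factor is the value of the following integer program:

$$
\begin{aligned}
\text{minimize}\quad &cx\\
\text{subject to}\quad &x(\delta(v))=k &&\text{for all }v\in V, &&(1)\\
&0\le x_e\le1 &&\text{for all }e\in E, &&(2)\\
&x\text{ integer}.
\end{aligned}
$$

A solution of (1) and (2) is a *fractional $k$-factor*, and we denote the minimum cost of one by $FM_k$. For $k=2$ we follow [2], speak of *2-matchings*, and write $2M$ and $F2M$ for the two values.

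The case $k=2$ is tied to the traveling salesman problem. Adding the constraints $x(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$ gives the subtour relaxation, with value $SUBT\ge F2M$. An optimal tour is conjectured to cost at most $\frac43SUBT$. In support of this conjecture, Boyd and Carr [2] proved

$$2M\le\tfrac43F2M. \tag{3}$$

They later conjectured [3], and Schalekamp, Williamson and van Zuylen [11] proved, that

$$2M\le\tfrac{10}9SUBT. \tag{4}$$

Neither constant can be lowered. For larger $k$, metric factors have been studied with added connectivity requirements [4, 5], but we know of no earlier determination of the worst case of $M_k/FM_k$.

Our first main result is that, for metric costs and every even $k$,

$$M_k\le\frac{k^2}{k^2-k+1}\,FM_k, \tag{5}$$

and that this constant is best possible for each even $k$. The constants are $4/3,\ 16/13,\ 36/31,\dots$, so (3) is the first case.

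For odd $k$ there is no such bound. Two groups of $k+2$ coincident points at distance 1 have $FM_k=0<M_k$. The remedy is to add the odd-set constraints

$$x(\delta(S))\ge1\qquad\text{for all }S\subset V\text{ with }|S|\text{ odd}. \tag{6}$$

For odd $k\ge3$ we show that the worst-case metric ratio for the relaxation (1), (2), (6) lies between $k(k-1)/(k^2-2k+2)$ and $1+1/k$. These numbers differ by $O(1/k^3)$.

Our second main result strengthens (3) and (4) for $k=2$ itself. Let $L_j$ be the minimum cost of a fractional 2-matching that satisfies all blossom constraints with at most $j$ teeth (see Section 2). Thus $L_0=F2M$, and $L_j=2M$ for large $j$. For metric costs we prove

$$\sum_{j\ge0}\,(2M-L_j)\le\tfrac13F2M. \tag{7}$$

Keeping only the first term gives (3). Keeping three terms gives

$$2M\le\tfrac49F2M+\tfrac23SUBT. \tag{8}$$

This implies (4), and is strictly stronger whenever $F2M<SUBT$. We also show that (7) is the only nontrivial restriction on the sequence $(L_j)$, and that (8) is attained for every value of $SUBT/F2M$ in $[1,4/3]$.

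The proofs of (3) in [2, 11] build an Eulerian multigraph and then take shortcuts. For larger $k$ a shortcut may duplicate an edge, and we work with the dual problem instead. Our main tools are two theorems of Edmonds and Johnson [7, 8]. We also use a flow to move degree between nodes at metric cost, an idea that Fekete et al. [9] used for spanning trees. The triangles in the proof of (7) are a fractional counterpart of the three patterns that Boyd and Carr place on a cut path.

Section 2 recalls the $k$-factor polytope and proves two propositions about it. Section 3 uses them to prove the main results and gives the extremal examples.

We close this section with some notation. The incidence vector of $F\subseteq E$ is $\chi^F$. A family of sets is *laminar* if any two members are disjoint or nested, so the members containing a given node form a chain. For $T\subseteq V$ of even size, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. See [12] for further background.

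## 2 The k-factor polytope

For $S\subseteq V$ and $F\subseteq\delta(S)$, let

$$\sigma(x;S,F)=x(\delta(S)\setminus F)+\sum_{e\in F}(1-x_e).$$

This function is affine in $x$ and nonnegative under (2). The *blossom constraints* are

$$\sigma(x;S,F)\ge1\qquad\text{whenever }k|S|+|F|\text{ is odd}. \tag{9}$$

The edges of $F$ are the *teeth*. The convex hull of the $k$-factors is described by (1), (2) and (9) [6, 7]. We need the following more general statement, and a theorem on $T$-joins.

**Theorem A** ([7]; see [12, Chapter 36]). *Let $A$ be a matrix with rows indexed by $V$, in which each column has exactly two nonzero entries, each equal to $1$ or $-1$. Let $\beta\in\mathbb Z^V$. Consider the system $A\xi=\beta$, $\xi\ge0$, in which some of the variables also have upper bound 1. The convex hull of its integer solutions is obtained by adding the inequalities*

$$\sum_{j\in\delta(S)\setminus F}\xi_j+\sum_{j\in F}(1-\xi_j)\ge1.$$

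*Here $S\subseteq V$, $\delta(S)$ is the set of columns with exactly one nonzero entry in the rows of $S$, the set $F\subseteq\delta(S)$ consists of columns with upper bound 1, and $\beta(S)+|F|$ is odd.*

**Theorem B** ([8]; see [12, Chapter 29]). *Let $\lambda\in\mathbb R_+^E$, and let $T\subseteq V$ have even size. There are a laminar family $\mathcal L$ of sets $S$ with $|S\cap T|$ odd, and weights $y_S\ge0$, such that $\sum_{S:\,e\in\delta(S)}y_S\le\lambda_e$ for every edge $e$, and $y(\mathcal L)$ is the minimum $\lambda$-length of a $T$-join.*

Our first proposition provides a dual solution for the $k$-factor problem. Property (iii) is the extra information that metric costs give.

**Proposition 1.** *Let $c$ be metric. There are $\pi\in\mathbb R^V$, a laminar family $\mathcal L$, and weights $y_S\ge0$ for $S\in\mathcal L$ such that, with*

$$w_{uv}=c_{uv}-\pi_u-\pi_v,\qquad g_{uv}=c_{uv}+\pi_u-\pi_v,$$

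$$N=\{e\in E:w_e<0\},\qquad \ell_e=\sum_{S\in\mathcal L:\ e\in\delta(S)}y_S,$$

*the following hold:*

*(i) $k|S|+|N\cap\delta(S)|$ is odd for every $S\in\mathcal L$.*

*(ii) $|w_e|\ge\ell_e$ for every edge $e$.*

*(iii) $g_{uv}\ge\ell_{uv}$ for every ordered pair $(u,v)$ of distinct nodes.*

*(iv) $M_k\le k\pi(V)+w(N)+y(\mathcal L)$.*

**Proof.** We enlarge the $k$-factor problem. Besides the edge variables $0\le z_e\le1$, introduce for each ordered pair $(u,v)$ of distinct nodes an arc variable $f_{uv}\ge0$ of cost $c_{uv}$. Require

$$z(\delta(v))+\sum_u f_{uv}-\sum_u f_{vu}=k\qquad\text{for all }v\in V. \tag{10}$$

We claim that the minimum cost of an integer solution is still $M_k$. A $k$-factor with $f=0$ is a solution. Conversely, let $(z,f)$ be an integer solution, and let $H$ be the simple graph with incidence vector $z$.

Suppose that $H$ is not $k$-regular. By flow decomposition, the support of $f$ contains a directed path from a node $u$ of degree greater than $k$ to a node $v$ of degree less than $k$. Since $u$ has the larger degree, it has a neighbor $a\ne v$ that is not adjacent to $v$. Replace $ua$ by $va$, and decrease $f$ by 1 along the path. This preserves (10). The cost does not increase, because $c_{va}-c_{ua}\le c_{uv}$ and the path costs at least $c_{uv}$. The sum of the entries of $f$ decreases, so repeating this step ends with a $k$-factor. This proves the claim.

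Let $f(\delta(S))$ be the total value of the arcs that enter or leave $S$. By Theorem A, $M_k$ is the value of the linear program given by the bounds on the variables, (10), and

$$\sigma(z;S,F)+f(\delta(S))\ge1\qquad\text{whenever }k|S|+|F|\text{ is odd}. \tag{11}$$

Let $\pi$ be optimal dual multipliers for (10). Moving these equations into the objective gives

$$M_k=k\pi(V)+\min\{wz+gf:\ 0\le z\le1,\ f\ge0,\ (11)\}. \tag{12}$$

Increasing $f$ preserves feasibility in (12), and the minimum is finite. Hence $g\ge0$.

Put $\lambda_{uv}=\min\{|w_{uv}|,g_{uv},g_{vu}\}$. Let $T$ be the set of nodes whose degree in $N$ differs in parity from $k$. Its size is even, since $kn$ is even. Let $J$ be a $T$-join of minimum $\lambda$-length.

Start from $z=\chi^N$ and $f=0$. For each $uv\in J$, perform one of three operations, choosing one of cost $\lambda_{uv}$: replace $z_{uv}$ by $1-z_{uv}$, set $f_{uv}=1$, or set $f_{vu}=1$. Afterwards $z(\delta(v))+f(\delta(v))\equiv k\pmod2$ at every node. The left side of (11) is therefore a nonnegative integer congruent to $k|S|+|F|$ modulo 2, so (11) holds. Now (12) gives

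$$M_k\le k\pi(V)+w(N)+\lambda(J).$$

Take $\mathcal L$ and $y$ from Theorem B. Then (ii), (iii) and (iv) hold. So does (i), because $|S\cap T|\equiv k|S|+|N\cap\delta(S)|\pmod2$. ∎

The second proposition concerns $k=2$. Part (a) is standard, and we include its proof for completeness.

**Proposition 2.** *Let $x$ be a fractional 2-matching.*

*(a) If $x$ satisfies the blossom constraints whose teeth are pairwise disjoint, then it satisfies all blossom constraints.*

*(b) If $c$ is metric, there is a fractional 2-matching $\hat x$ with $c\hat x\le\frac43cx$ such that $\sigma(\hat x;S,F)\ge|F|$ whenever the edges of $F\subseteq\delta(S)$ are pairwise disjoint.*

**Proof.** (a) Use induction on $|F|$. If three teeth share a node, then $\sigma(x;S,F)\ge1$ by (1). Suppose that exactly two teeth $e,e'$ meet a node $v$. Move $v$ to the other side of the cut, and delete $e,e'$ from $F$. This removes the terms $2-x_e-x_{e'}$ from $\sigma$. By (1), the edges that newly enter the cut have total value at most $2-x_e-x_{e'}$. Thus $\sigma$ does not increase, and the induction hypothesis applies.

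(b) At a node $v$, the numbers $x_{va}$ lie in $[0,1]$ and sum to 2. Hence there is a probability distribution $\mu_v$ on the two-element subsets of $V\setminus\{v\}$ under which each node $a$ occurs with probability $x_{va}$. Define

$$\hat x=\frac13\sum_{v\in V}\ \sum_{\{a,a'\}}\mu_v(\{a,a'\})\,\chi^{\{va,\,va',\,aa'\}}.$$

The triangles containing a node $u$ have total coefficient $\frac13\bigl(1+x(\delta(u))\bigr)=1$. Therefore $\hat x$ satisfies (1) and (2). The triangle on $v,a,a'$ costs at most $2(c_{va}+c_{va'})$, so

$$c\hat x\le\frac23\sum_v\sum_{a\ne v}x_{va}c_{va}=\frac43cx.$$

A triangle meets $\delta(S)$ in no edge or in two adjacent edges, and at most one of those two belongs to $F$. Thus $\hat x(\delta(S))\ge2\hat x(F)$, and

$$\sigma(\hat x;S,F)=\hat x(\delta(S))-2\hat x(F)+|F|\ge|F|.\qquad∎$$

## 3 Main Results

We first prove (5), which requires some definitions and a counting lemma.

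Fix a metric $c$, a fractional $k$-factor $x$, and the objects of Proposition 1. Put

$$F_S=N\cap\delta(S),\qquad \mathcal V=\{S\in\mathcal L:\sigma(x;S,F_S)<1\},\qquad G=\bigcup_{S\in\mathcal V}F_S.$$

Thus $\mathcal V$ indexes the blossom constraints of the dual solution that $x$ violates. By (1) and Proposition 1(ii),

$$
\begin{aligned}
cx&=k\pi(V)+w(N)+\sum_{e\in E}|w_e|\,|x_e-\chi^N_e|\\
&\ge k\pi(V)+w(N)+\sum_{S\in\mathcal L}y_S\,\sigma(x;S,F_S).
\end{aligned}
$$

Together with Proposition 1(iv), this gives

$$M_k\le cx+y(\mathcal V). \tag{13}$$

It remains to show that $cx$ is a large multiple of $y(\mathcal V)$. For an ordered pair $(u,v)$ of distinct nodes, let

$$C(u,v)=\{a\in V\setminus\{u,v\}:\ ua\in G,\ va\notin N\}.$$

For $a\in C(u,v)$, the triangle inequality and Proposition 1(ii) give

$$g_{uv}\ \ge\ w_{va}-w_{ua}\ \ge\ \ell_{va}+\ell_{ua}\ =\ \ell_{uv}+2\sum_{S\in\mathcal L:\ ua,\,va\in\delta(S)}y_S. \tag{14}$$

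We average (14) over a subset of $C(u,v)$. Let $R(u,v)$ be the largest member of $\mathcal V$ that contains $u$ and $v$ but not all of $C(u,v)$. If there is none, let $R(u,v)=\emptyset$. Put

$$D(u,v)=C(u,v)\setminus R(u,v).$$

For $S\in\mathcal V$, let $p_S(u,v)$ be the fraction of the nodes $a\in D(u,v)$ for which both $ua$ and $va$ lie in $\delta(S)$. If $D(u,v)$ is empty, let $p_S(u,v)=0$. Then

$$g_{uv}\ge\ell_{uv}+2\sum_{S\in\mathcal V}y_S\,p_S(u,v).$$

This follows from (14) if $D(u,v)\ne\emptyset$, and from Proposition 1(iii) otherwise. Multiply it by $x_{uv}/2$ and sum over all ordered pairs. Since $g_{uv}+g_{vu}=2c_{uv}$, we obtain

$$cx\ge\sum_{S\in\mathcal V}y_S\,\kappa_S,\qquad\text{where}\quad\kappa_S=x(\delta(S))+\sum_{(u,v)}x_{uv}\,p_S(u,v). \tag{15}$$

**Lemma 3.** *Let $S\in\mathcal V$.*

*(a) If $F_S\ne\emptyset$, then $\kappa_S\ge k$.*

*(b) If $k$ is even and $x$ is a vertex of the polytope defined by (1) and (2), then $\kappa_S\ge k+\frac1{k-1}$.*

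**Proof.** (a) No node meets more than $k$ edges of $F_S$, since otherwise (1) would give $\sigma(x;S,F_S)\ge1$.

For $u\in S$, let $B(u)=\{a\notin S:ua\in F_S\}$. Choose a nonempty set $B$ of this form, and let

$$A=\{u\in S:B(u)=B\}.$$

A node of $B$ is joined to all of $A$ by edges of $F_S$, so $1\le|A|\le k$.

We claim that every edge $e\in\delta(A)$ contributes at least $x_e$ to $\kappa_S$. This is clear if $e\in\delta(S)$. Otherwise $e=uv$ with $u,v\in S$ and $B(u)\ne B(v)$. Name the ends so that some node $a$ lies in $B(u)\setminus B(v)$. Then $a\in C(u,v)\setminus S$, and hence $R(u,v)\supseteq S$. So $D(u,v)$ is nonempty and disjoint from $S$, which means that $p_S(u,v)=1$. This proves the claim. By (1) and (2),

$$\kappa_S\ge x(\delta(A))\ge k|A|-|A|(|A|-1)=|A|(k+1-|A|)\ge k. \tag{16}$$

(b) The fractional edges of a vertex $x$ have value $\frac12$ and form disjoint odd cycles (cf. [1]). Indeed, their columns in (1) are linearly independent, and no node meets exactly one of them. Every cut contains an even number of these edges, so all the values $\sigma(x;\cdot,\cdot)$ are integers. Consequently $\sigma(x;S',F_{S'})=0$ for every $S'\in\mathcal V$. In particular,

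$$x_e=1\ \text{ for }e\in G,\qquad x_e=0\ \text{ for }e\in\delta(S)\setminus F_S. \tag{17}$$

By Proposition 1(i), $|F_S|$ is odd. Choose $A$ and $B$ as in part (a). We distinguish three cases.

*Case 1: Some edge of $F_S$ has no end in $A$.* This edge contributes 1 to $x(\delta(S))$ and was not counted in (16). Hence $\kappa_S\ge k+1$, which suffices.

In the remaining cases $F_S$ consists of all edges between $A$ and $B$. Both $|A|$ and $|B|$ are then odd and at most $k$, so both are at most $k-1$.

*Case 2: $|A|\ge3$.* Then $k\ge4$, and (16) gives $\kappa_S\ge2(k-1)\ge k+1$.

*Case 3: $A=\{u\}$.* We find a further contribution of $1/(k-1)$ from ordered pairs with both nodes outside $S$. Such pairs were not counted in (16).

Among the members of $\mathcal V$ that contain $u$ but not all of $B$, take the largest. There is one, since $S$ qualifies. Choose $q\in B$ outside it. By laminarity,

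$$\text{every member of }\mathcal V\text{ that contains }u\text{ and }q\text{ contains }S\cup B. \tag{18}$$

Call a node $v$ *good* if

- $v\notin S\cup B$ and $x_{qv}>0$, and
- every member of $\mathcal V$ that contains $u$, $q$ and $v$ contains all neighbors of $q$ in $G$.

Let $v$ be good. We have $qu\in G$ and $vu\in\delta(S)\setminus F_S$, so $u\in C(q,v)$. If $u$ were in $R(q,v)$, that set would contain $u,q,v$ and miss a neighbor of $q$ in $G$. Therefore $u\in D(q,v)$. Also, (1), (17) and $x_{qv}>0$ imply $|C(q,v)|\le k-1$. It follows that

$$p_S(q,v)\ge\frac1{k-1}.$$

So it suffices to show that the values $x_{qv}$ over the good nodes $v$ sum to at least 1.

Suppose first that some member of $\mathcal V$ contains $u$ and $q$ and misses a neighbor of $q$ in $G$. Let $R$ be the largest such member, and let $v$ be a neighbor that it misses. Then $x_{qv}=1$ by (17), and $v\notin S\cup B$ by (18). A member containing $u,q,v$ is strictly larger than $R$, so it contains all neighbors of $q$ in $G$. Thus $v$ is good, as required.

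If there is no such member, every node $v\notin S\cup B$ with $x_{qv}>0$ is good. By (17), the edges from $q$ to $S$ have total value 1. The edges from $q$ to $B\setminus\{q\}$ have total value at most $|B|-1\le k-2$. By (1), the remaining edges at $q$ have total value at least 1. ∎

The first main theorem now follows.

**Theorem 4.** *Let $c$ be metric, $n>k\ge2$, and $kn$ even.*

*(a) If $k$ is even, then*

$$M_k\le\frac{k^2}{k^2-k+1}\,FM_k.$$

*(b) If $k$ is odd, then $M_k\le(1+\frac1k)\,cx$ for every $x$ that satisfies (1), (2) and (6).*

**Proof.** (a) Let $x$ be an optimal vertex of the polytope defined by (1) and (2). By (15) and Lemma 3(b),

$$cx\ge\Bigl(k+\frac1{k-1}\Bigr)y(\mathcal V)=\frac{k^2-k+1}{k-1}\,y(\mathcal V).$$

Substituting in (13) gives the result.

(b) Let $S\in\mathcal V$. If $F_S$ were empty, Proposition 1(i) would make $|S|$ odd. Then (6) would give $\sigma(x;S,F_S)=x(\delta(S))\ge1$, a contradiction. So Lemma 3(a) applies to every $S\in\mathcal V$, and (15) gives $cx\ge k\,y(\mathcal V)$. Now use (13). ∎

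The next example shows that part (a) is tight and part (b) is nearly tight.

**Proposition 5.** *For each even $k\ge2$, the constant in Theorem 4(a) is best possible. For each odd $k\ge3$, the constant in Theorem 4(b) cannot be replaced by a number smaller than $k(k-1)/(k^2-2k+2)$.*

**Proof.** Let $d$ be the largest odd integer less than $k$, and let $h\ge1$. Let $Y$ be the rooted tree of depth $h$ in which the root has $d+1$ children and every other node of depth less than $h$ has $d$ children. Give each edge $e$ between depths $i-1$ and $i$ the weight $y_e=d^{1-i}$.

Attach new leaves to the nodes of $Y$ until every node of $Y$ has degree $k$, and give the new edges weight 0. For a node $v$ of $Y$, let $\pi_v$ be the sum of the two largest weights at $v$. For a new leaf, let $\pi_v=0$. Give each edge $uv$ of the enlarged tree the length $\pi_u+\pi_v-y_{uv}\ge0$.

Now replace each new leaf by a cluster of $k+1$ or $k+2$ coincident points, each with $\pi$-value 0. If $k$ is odd, every node of $Y$ has at least one cluster, and we choose the sizes so that each node and its clusters together have an even number of points. Let $V$ consist of the nodes of $Y$ and the cluster points, and let $c$ be the distance in the tree. Then $k|V|$ is even, and each edge $e$ of $Y$ determines a cut $\delta(S_e)$ with $k|S_e|$ even. Summing level by level gives

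$$y(Y):=\sum_{e\in E(Y)}y_e=h(d+1),\qquad \pi(V)=2+h(d+1)+\frac{(h-1)(d+1)}d.$$

*A fractional solution.* Put $x_e=1$ on the edges of $Y$. For a cluster of size $s$ attached to $v$, put $1/s$ on each edge from $v$ to the cluster, and $(k-1/s)/(s-1)$ on each edge inside it. Put 0 elsewhere. This is a fractional $k$-factor with

$$cx=k\pi(V)-y(Y).$$

A cut that splits a cluster has value at least $k-1/s\ge1$. Every other nonempty cut separates the ends of an edge of the enlarged tree, and so has value at least 1. Thus (6) holds when $k$ is odd.

*Integer solutions.* Let $\ell_{uv}$ be the total weight $y$ of the tree path from $u$ to $v$. If this path has at least two edges, and $I$ is its set of interior nodes, then $\pi(I)\ge\ell_{uv}$. Hence

$$c_{uv}-\pi_u-\pi_v=2\pi(I)-\ell_{uv}\ge\ell_{uv}.$$

If $uv$ is an edge of $Y$, then $c_{uv}-\pi_u-\pi_v=\ell_{uv}-2y_{uv}$. For all remaining pairs, $c_{uv}-\pi_u-\pi_v=0=\ell_{uv}$. So every $k$-factor $H$ satisfies

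$$c(H)\ge k\pi(V)+\sum_{e\in E(Y)}y_e\bigl(|H\cap\delta(S_e)|-2\chi^H_e\bigr)\ge k\pi(V).$$

The last step holds because $|H\cap\delta(S_e)|$ is even, and is positive when $e\in H$.

As $h\to\infty$, we have $\pi(V)/y(Y)\to(d+1)/d$. Therefore

$$\frac{M_k}{cx}\ \ge\ \frac{k\pi(V)}{k\pi(V)-y(Y)}\ \longrightarrow\ \frac{k(d+1)}{k(d+1)-d}.$$

The limit is $k^2/(k^2-k+1)$ for $d=k-1$, and $k(k-1)/(k^2-2k+2)$ for $d=k-2$. ∎

We turn to the second main theorem. From here on $k=2$. Blossom constraints now have an odd number of teeth, so

$$0\le L_0\le L_1=L_2\le L_3=L_4\le\cdots, \tag{19}$$

and the sequence is eventually equal to $2M$.

**Theorem 6.** *For every metric cost function,*

$$\sum_{j\ge0}\,(2M-L_j)\le\tfrac13F2M.$$

**Proof.** Let $x^j$ be an optimal solution for $L_j$, and obtain $\hat x$ from $x^0$ by Proposition 2(b). For $m\ge1$, consider the fractional 2-matching

$$z=\frac1m\bigl(\hat x+x^1+\dots+x^{m-1}\bigr).$$

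Take a blossom constraint $(S,F)$ with $t$ pairwise disjoint teeth. The value of $\sigma$ is at least $t$ at $\hat x$, at least 1 at each $x^j$ with $j\ge t$, and nonnegative at the other $x^j$. Hence

$$\sigma(z;S,F)\ge\frac{t+\max\{m-t,0\}}m\ge1.$$

By Proposition 2(a), $z$ lies in the 2-matching polytope. Therefore

$$m\cdot2M\le\tfrac43L_0+L_1+\dots+L_{m-1},$$

that is, $\sum_{j<m}(2M-L_j)\le\frac13L_0$. Since $m$ is arbitrary, the theorem follows. ∎

Keeping the first $t$ terms gives $2M\le\frac{3t+1}{3t}L_{t-1}$. The factor $(3t+1)/(3t)$ is familiar from Goemans' analysis of comb inequalities [10], which concerns relaxations without degree constraints. The following examples show that this factor is exact for every odd $t$, and that Theorem 6 has a converse.

**Proposition 7.** *Let $(a_j)_{j\ge0}$ be a sequence that satisfies the relations (19), is eventually equal to $a$, and has $\sum_j(a-a_j)\le a_0/3$. Then some metric instance has $L_j=a_j$ for all $j$.*

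**Proof.** For each odd $t$ we construct an instance $I_t$, together with a fractional 2-matching $x$, a node set $W_t$, and a set $F_t\subseteq\delta(W_t)$ of $t$ edges.

For $t\ge3$, take two $t$-cycles with value $\frac12$, joined by a perfect matching $F_t$ with value 1. Let $W_t$ be the node set of one cycle.

For $t=1$, take a triangle with value $\frac12$ and a fourth node joined to two of its corners by edges of value 1. Take two copies of this graph, and join their third corners by an edge of value 1. Let $F_1$ consist of this edge, and let $W_1$ be the node set of one copy.

In both cases use the costs

$$c^t=\chi^{\delta(W_t)}+\sum_{uv\in F_t}\chi^{\delta(\{u,v\})},$$

which are metric because they are a sum of cut vectors. Every fractional 2-matching $z$ has $z(\delta(\{u,v\}))=4-2z_{uv}$, and so

$$c^tz=3t+\sigma(z;W_t,F_t). \tag{20}$$

The point $x$ costs $3t$. It satisfies every blossom constraint with fewer than $t$ teeth. This is vacuous for $t=1$. For $t\ge3$, a cut that splits a cycle contains two edges of value $\frac12$, and the only other nonempty cut is $\delta(W_t)$, on which $x$ equals $\chi^{F_t}$.

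Thus $L_j=3t$ for $j<t$. Theorem 6 then gives $2M\le3t+1$, and (20) gives $L_j=3t+1$ for $j\ge t$.

For odd $t$, put $\alpha_t=a_t-a_{t-1}$. Then $\sum_t t\alpha_t=\sum_j(a-a_j)\le a_0/3$. Take a copy of $I_t$ scaled by $\alpha_t$ for each $t$ with $\alpha_t>0$, and an equilateral triangle of perimeter $a_0-3\sum_t t\alpha_t$. Give all edges between different parts the same large cost. The result is metric.

If this cost is large enough, no optimal vertex of any of the finitely many relaxations uses an edge between parts. A vector that uses no such edge is feasible for $L_j$ exactly when its restriction to each part is. So the values add, and

$$L_j=a_0+\sum_{t\le j,\ t\text{ odd}}\alpha_t=a_j.\qquad∎$$

Finally, we return to the subtour relaxation.

**Corollary 8.** *For every metric cost function,*

$$2M\le\tfrac49F2M+\tfrac23SUBT.$$

*For every $\rho\in[1,4/3]$, equality holds in some metric instance with $SUBT/F2M=\rho$.*

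**Proof.** A blossom constraint with the single tooth $e$ reads $x(\delta(S))\ge2x_e$, and the subtour constraints imply it. Hence $L_1=L_2\le SUBT$. The first three terms in Theorem 6 give

$$3\cdot2M\le\tfrac43F2M+2\,SUBT.$$

For equality, take the disjoint union of the node sets of $I_1$ and $I_3$. Define $c^1$ and $c^3$ on these 14 nodes by the same formula as before, and let $c=\alpha c^1+\beta c^3$ with $\alpha,\beta\ge0$ not both zero. Identity (20) still holds. The union of the two fractional solutions shows that $F2M=3\alpha+9\beta$. Identity (20) also gives $SUBT\ge4\alpha+9\beta$ and $2M\ge4\alpha+10\beta$.

Now take the fractional solution of $I_3$ and an edge $uv\in F_3$ with $u\in W_3$. Continue this edge beyond $v$ by a path of value 1 through the eight nodes of $I_1$. Let the path visit all of $W_1$ first and leave it by the edge of $F_1$. Let its last node take the place of $v$ in the triangle that contained $v$.

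The resulting vector $z$ consists of two triangles of value $\frac12$ joined by three disjoint paths of value 1, so it satisfies the subtour constraints. It has $\sigma(z;W_1,F_1)=1$ and $\sigma(z;W_3,F_3)=0$. Thus $SUBT=4\alpha+9\beta$, and

$$\tfrac49F2M+\tfrac23SUBT=4\alpha+10\beta\le2M.$$

The ratio $(4\alpha+9\beta)/(3\alpha+9\beta)$ takes every value in $[1,4/3]$. ∎

Two questions remain open. For odd $k\ge3$, we do not know the exact ratio for the relaxation (1), (2), (6); for $k=3$ our bounds are $6/5$ and $4/3$. For even $k\ge4$, we do not know the best analogue of (4), in which the constraints $x(\delta(S))\ge k$ for $\emptyset\ne S\subsetneq V$ are added to the relaxation.

## References

[1] M. L. Balinski, Integer programming: methods, uses, computation, *Management Science* 12 (1965), 253–313.

[2] S. Boyd and R. Carr, A new bound for the ratio between the 2-matching problem and its linear programming relaxation, *Mathematical Programming* 86 (1999), 499–514.

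[3] S. Boyd and R. Carr, Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices, *Discrete Optimization* 8 (2011), 525–539.

[4] Y. H. Chan, W. S. Fung, L. C. Lau and C. K. Yung, Degree bounded network design with metric costs, *SIAM Journal on Computing* 40 (2011), 953–980.

[5] K. Cornelissen, R. Hoeksma, B. Manthey, N. S. Narayanaswamy and C. S. Rahul, Approximability of connected factors, arXiv:1310.2387 (2013).

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, *Journal of Research of the National Bureau of Standards* 69B (1965), 125–130.

[7] J. Edmonds and E. L. Johnson, Matching: a well-solved class of integer linear programs, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 89–92.

[8] J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman, *Mathematical Programming* 5 (1973), 88–124.

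[9] S. P. Fekete, S. Khuller, M. Klemmstein, B. Raghavachari and N. Young, A network-flow technique for finding low-weight bounded-degree spanning trees, *Journal of Algorithms* 24 (1997), 310–324.

[10] M. X. Goemans, Worst-case comparison of valid inequalities for the TSP, *Mathematical Programming* 69 (1995), 335–349.

[11] F. Schalekamp, D. P. Williamson and A. van Zuylen, 2-matchings, the traveling salesman problem, and the subtour LP: a proof of the Boyd–Carr conjecture, *Mathematics of Operations Research* 39 (2014), 403–417.

[12] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
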